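# Convex Control Lyapunov Functions up to a Change of Coordinates: A Converse Theorem and the Exact Performance Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what convex generalized control Lyapunov functions (CLFs) can certify for constrained, uncertain, nonlinear discrete-time systems when the coordinates may be chosen freely. For continuous CLFs with a single minimizer and a strictly invariant domain, the only obstruction is a disconnected sublevel set. A CLF with connected sublevel sets can be replaced, at an arbitrarily small loss of performance, by the squared Euclidean norm in suitable coordinates. In general, this takes one auxiliary state. None is needed for undisturbed Lipschitz systems with at least two states whose input acts everywhere. For unconstrained systems with bounded dynamics, the best certifiable ergodic cost is given by a min–max Bellman recursion in which spurious local minima are filled after every step. The complexity of the coordinates is not bounded.

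*Keywords:* Nonlinear Control Systems, Optimal Control, Robust Control, Control Lyapunov Functions, Converse Theorems

## 1. Introduction

Control Lyapunov functions (CLFs) reduce feedback design to a one-step inequality (Artstein, 1983), and converse theorems explain when nothing is lost by this reduction. In discrete time, for example, asymptotic controllability implies the existence of a smooth CLF (Kellett and Teel, 2004). Such theorems say little about the shape of the CLF.

Computational methods, in contrast, often require convexity; see Houska et al. (2024) for a survey. Villanueva et al. (2025) proposed to control uncertain nonlinear systems by optimizing a convex polyhedral CLF together with a drift, which bounds the worst-case average cost. Their conditions are sufficient, and the distance of the resulting bound from the optimal cost is left open. Polyhedral templates can approximate all compact convex sets (Houska et al., 2026). This leads to the question of what is lost through convexity itself.

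In fixed coordinates, convexity is a real restriction. For instance, a stable vector field that points radially outward somewhere has no smooth convex Lyapunov function (Jongeneel and Schwan, 2023). Coordinates are a modeling choice, however, and some methods allow them to be learned along with the convex function (Manek and Kolter, 2019). The closest earlier result is due to Grüne, Sontag and Wirth (1999). They showed that, in dimensions other than four and five, a uniformly globally asymptotically stable differential equation has the Lyapunov function $\|x\|^2$ in suitable coordinates. They also treated input-to-state stability, and Kvalheim (2025) obtained parametric versions.

These results straighten a given Lyapunov function, whose level sets are homotopy spheres because they are transversal to a flow (Wilson, 1967). They do not preserve a given stage cost. In discrete time, sublevel sets need not even be connected (Zoboli et al., 2022), and value functions can have saddles and local maxima that no change of coordinates removes. A converse theorem must therefore construct a different CLF with the same performance.

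### Contributions

We consider continuous CLFs with a single minimizer, whose domain is the whole space or a strictly invariant sublevel set.

1. A CLF that is convex in some coordinates, with any number of auxiliary states, yields a CLF with connected sublevel sets and the same drift (Lemma 1). Conversely, every CLF with connected sublevel sets can be replaced by $\|\Phi\|^2$, where $\Phi$ is a global change of coordinates (Theorem 1). The loss in transient and ergodic performance is arbitrarily small, and the feedback remains feasible on the original domain. One auxiliary state suffices. None is needed for the undisturbed systems of Assumption 1.
2. For unconstrained systems with bounded dynamics, Theorem 2 gives an exact formula for the best drift over all global convex CLFs and all coordinates.
3. Given a local CLF with connected sublevel sets, Theorem 3 identifies the largest certifiable domain, provided that the stage cost exceeds the drift outside the local domain.

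### Outline

Section 2 introduces the setting and the necessary condition. Section 3 proves the converse theorem. Section 4 characterizes the optimal drift and domain. Section 5 presents two examples that show the limits of these results, and Section 6 concludes.

### Notation

The norm $\|\cdot\|$ is Euclidean, and $\{V<a\}$ stands for $\{x \mid V(x)<a\}$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_+$. For $\kappa\in\mathcal K_\infty$, the $k$-fold composition is denoted by $\kappa^k$. A *change of coordinates* is a homeomorphism $\Phi$ of $\mathbb R^N$. It is called *smooth* if it is a $C^\infty$ diffeomorphism away from the point $\Phi^{-1}(0)$.

## 2. Optimal Control

This section defines the systems and certificates under consideration and derives a condition that every convex certificate must satisfy.

### 2.1 Nonlinear System Model

We consider systems of the form
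$$x_{k+1}=f(x_k,u_k)+w_k,\qquad x_k\in\mathbb X,\quad u_k\in\mathbb U,\quad w_k\in\mathbb W. \tag{1}$$
The set $\mathbb X\subseteq\mathbb R^n$ is closed but need not be convex. The sets $\mathbb U\subseteq\mathbb R^{n_{\mathrm u}}$ and $\mathbb W\subseteq\mathbb R^n$ are nonempty, compact and convex. The map $f$ and the stage cost $L\ge0$ are continuous on $\mathbb R^n\times\mathbb U$. For a continuous function $g$, possibly taking the value $\infty$, we write
$$g^+(x,u)=\max_{w\in\mathbb W}g(f(x,u)+w),\qquad Tg(x)=\min_{u\in\mathbb U}\big[L(x,u)+g^+(x,u)\big].$$
Both functions are continuous in the extended-value sense.

The system *with $m$ auxiliary states* consists of (1) and
$$\xi_{k+1}=\nu_k\in\mathbb R^m .$$
The state $\xi$ and the input $\nu$ are unconstrained and do not enter $f$ or $L$. For $m=0$ they are absent. The following assumption is needed only to avoid auxiliary states.

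**Assumption 1.** We have $n\ge2$ and $\mathbb W=\{0\}$, and each $f(\cdot,u)$ is locally Lipschitz. For all but countably many $x$, the map $f(x,\cdot)$ is not constant on any nonempty relatively open subset of $\mathbb U$.

If $f(x,u)=f_0(x)+G(x)u$ and $\mathbb U$ has nonempty interior, the last condition means that $G(x)\ne0$ for all but countably many $x$. A single, arbitrarily weak input is enough.

### 2.2 Control Lyapunov Functions

A function $V:\mathbb R^N\to\mathbb R_+$ is called *definite* if it is continuous, radially unbounded, and has exactly one zero. It is called *unimodal* if, in addition, $\{V<a\}$ is connected for every $a>0$. A unimodal function may have saddles and local maxima, and its sublevel sets may have holes.

**Definition 1.** Let $V$ be definite, $c\in(0,\infty]$ and $d\ge0$. The triple $(V,c,d)$ is a *certificate* with drift $d$ and domain $\mathbb D=\{V\le c\}$ if $\mathbb D\subseteq\mathbb X$ and there is an $\alpha\in(0,1)$ such that every $x\in\mathbb D$ has an input $u\in\mathbb U$ with
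$$V^+(x,u)\le\alpha c\qquad\text{and}\qquad L(x,u)+V^+(x,u)\le V(x)+d. \tag{2}$$
Such pairs $(x,u)$ are called *admissible*. The certificate is *global* if $c=\infty$, *unimodal* if $V$ is unimodal, and *convexifiable* if $V\circ\Phi^{-1}$ is convex for some change of coordinates $\Phi$.

The same definition applies to the system with auxiliary states.

**Remark 1.** If $V$ is set to $\infty$ outside $\mathbb D$, it satisfies the generalized CLF inequality of Villanueva et al. (2025, Definition 1). In particular, $d$ bounds the worst-case average cost. We additionally ask for continuity, a single minimizer, and a domain that is a sublevel set with margin $\alpha$. Convexity is not built into our definition.

**Lemma 1.** Let $(M,c,d)$ be a convexifiable certificate for the system with $m\ge0$ auxiliary states, and let $V(x)=\min_\xi M(x,\xi)$. Then $(V,c,d)$ is a unimodal certificate for (1).

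*Proof.* Since $M$ is definite, the minimizers $\xi$ exist and are locally bounded in $x$. Hence $V$ is definite. The set $\{M<a\}$ is homeomorphic to a convex set, so its projection $\{V<a\}$ is connected. If $V(x)\le c$, choose a minimizing $\xi$. Then $x\in\mathbb X$, and there is an input $(u,\nu)$ that is admissible at $(x,\xi)$. As $V^+\le M^+$, the input $u$ satisfies (2). ⋄

## 3. Convex Control Lyapunov Functions in Adapted Coordinates

This section proves the converse of Lemma 1. We divide the state space into cells and keep the CLF almost unchanged on a large part of each cell. Between these parts, we raise it until all sublevel sets are topological balls. Raising the CLF at a state makes the dissipation inequality at that state easier to satisfy. It is harmful only if the state occurs as a successor, and the input is used to prevent this.

The geometric idea is related to the classical fact that a closed connected manifold becomes an open ball after a lower-dimensional set is removed (Doyle and Hocking, 1962). Here, all sublevel sets have to be treated at once.

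### 3.1 Construction of the Coordinates

We use the homogeneity lemma (Milnor, 1965, §4): any point of a connected open set can be moved to any other by a diffeomorphism with compact support in that set.

**Lemma 2.** Let $N\ge2$, and let $V$ be unimodal on $\mathbb R^N$ with zero $o$. Let $P\subseteq\mathbb R^N\setminus\{o\}$ have no accumulation point other than $o$, and let $b(p)>V(p)$ for $p\in P$. Then there is a smooth change of coordinates $\Psi$ with $\Psi(o)=0$ such that
$$\|\Psi\|^2\ge V\ \text{ on }\mathbb R^N\qquad\text{and}\qquad\|\Psi(p)\|^2<b(p)\ \text{ for all }p\in P.$$

*Proof.* We may assume $o=0$.

*Step 1: levels.* Each compact subinterval of $(0,\infty)$ contains $V(p)$ for only finitely many $p\in P$. By inserting two terms just above each such value, we obtain a strictly increasing sequence $(t_j)_{j\in\mathbb Z}$ with limits $0$ and $\infty$ such that
$$t_{j-1}\le V(p)<t_j\quad\Longrightarrow\quad t_{j+1}<b(p).$$
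We call this index $j=j(p)$ the *level* of $p$. Put $O_j=\{V<t_j\}$, and let $R_j\subseteq O_j$ be the closed ball around $0$ with radius $r_j=\frac12\operatorname{dist}(0,\mathbb R^N\setminus O_j)$. The radii are strictly increasing with limits $0$ and $\infty$. We shall construct a smooth change of coordinates $\psi$ with $\psi(0)=0$ and
$$\psi^{-1}(R_k)\subseteq O_k\ \text{ for all }k\in\mathbb Z,\qquad\psi(p)\in R_{j(p)}\ \text{ for all }p\in P. \tag{3}$$

*Step 2: arcs.* Choose increasing integers $(a_i)_{i\in\mathbb Z}$ with $O_{a_i}\subseteq R_{a_{i+1}}$. This is possible in both directions, since the $O_j$ are bounded and shrink to $0$ as $j\to-\infty$. Let *block* $i$ be the finite set of points of $P$ with level in $(a_i,a_{i+1}]$.

For each $i$, process the points of blocks $2i$ and $2i+1$ together, in order of increasing level. Join a point $p$ of level $j$ to $R_j$ by a simple polygonal arc in $O_j$ that avoids the earlier arcs and the other points of these two blocks. Such an arc exists, because removing finitely many disjoint polygonal arcs and points does not disconnect the connected open set $O_j$ when $N\ge2$. Stop the arc at its first point in $R_j$. Since $p\notin O_{j-1}$, it then lies in $O_j\setminus R_{j-1}$.

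Thicken these finitely many arcs to disjoint connected open sets $G_p\subseteq O_j\setminus R_{j-1}$. Let $\psi_p$ be a diffeomorphism with compact support in $G_p$ and $\psi_p(p)\in R_j$.

*Step 3: composition.* Let $H_i$ be the union of the sets $G_p$ over blocks $2i-1$ and $2i$. The sets $H_i$ are pairwise disjoint. Indeed, sets from blocks $2i$ and $2i+1$ are disjoint by construction. Moreover, the sets from block $l$ lie in $O_{a_{l+1}}\setminus R_{a_l}$, so that sets from non-adjacent blocks are disjoint as well.

On $H_i$, let $\psi$ be the composition of the finitely many corresponding maps $\psi_p$, with lower levels applied first. Elsewhere, let $\psi$ be the identity. The family $(H_i)$ is locally finite in $\mathbb R^N\setminus\{0\}$ and shrinks to $0$ as $i\to-\infty$. Hence $\psi$ is a smooth change of coordinates.

Maps of level at most $k$ fix every point outside $O_k$, and maps of higher level fix every point of $R_k$. Thus $x\notin O_k$ implies $\psi(x)\notin R_k$. Next, let $p$ have level $j$. The maps of lower level fix $p$, the other maps of level $j$ fix $G_p$ pointwise, and the maps of higher level fix $\psi_p(p)\in R_j$. This proves (3).

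*Step 4: rescaling.* Let $\rho$ be an increasing diffeomorphism of $(0,\infty)$ with $\rho(r_j)^2=t_{j+1}$. Put $\Psi=\rho(\|\psi\|)\,\psi/\|\psi\|$ and $\Psi(0)=0$. If $r_{k-1}<\|\psi(x)\|\le r_k$, then (3) gives $V(x)<t_k\le\|\Psi(x)\|^2$. It also gives $\|\Psi(p)\|^2\le t_{j(p)+1}<b(p)$. ⋄

The next lemma replaces the points by cells.

**Lemma 3.** Let $V$ be as in Lemma 2, and let $\kappa\in\mathcal K_\infty$ satisfy $\kappa(s)>s$ for $s>0$. Let $(Q_i)$ be a family of disjoint nonempty open convex sets, locally finite in $\mathbb R^N\setminus\{o\}$, with
$$\sup_{Q_i}V\le\kappa\big(\inf_{Q_i}V\big). \tag{4}$$
Then there is an $\omega\in\mathcal K_\infty$ such that, for every choice of compact sets $K_i\subseteq Q_i$, some smooth change of coordinates $\Phi$ satisfies
$$V\le\|\Phi\|^2\le\omega(V)\ \text{ on }\mathbb R^N,\qquad\|\Phi\|^2\le\kappa^3(V)\ \text{ on }\bigcup_iK_i. \tag{5}$$

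*Proof.* Condition (4) forces $\inf_{Q_i}V>0$. Choose points $p_i\in Q_i$. Lemma 2, applied to the unimodal function $\kappa(V)$, yields $\Psi$ with $\|\Psi\|^2\ge\kappa(V)$ and $\|\Psi(p_i)\|^2<\kappa^2(V(p_i))$. Choose $\omega\in\mathcal K_\infty$ with
$$\omega(s)\ge\max\{\|\Psi(y)\|^2\mid V(y)\le\kappa(s)\}.$$
This is possible because the right side is nondecreasing and tends to $0$ with $s$.

Now let the sets $K_i$ be given. Multiply the vector field $p_i-x$ by a cutoff function that has compact support in $Q_i$ and equals one on the convex hull of $K_i\cup\{p_i\}$. After a sufficiently long time, its flow maps $K_i$ into the neighborhood of $p_i$ on which $\|\Psi\|^2<\kappa^2(V(p_i))$. Let $\chi$ equal this flow map on each $Q_i$ and the identity elsewhere. By (4),
$$V(x)\le\kappa(V(\chi(x)))\qquad\text{and}\qquad V(\chi(x))\le\kappa(V(x)).$$
Thus $\chi$ and $\chi^{-1}$ are continuous at $o$. They are smooth elsewhere by local finiteness. The same inequalities give the first part of (5) for $\Phi=\Psi\circ\chi$. The second part follows from $V(p_i)\le\kappa(V(x))$ for $x\in Q_i$. ⋄

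### 3.2 Avoiding the Cell Boundaries

The successors of a state might all lie in the boundary of a cell. A preliminary random change of coordinates excludes this for all states simultaneously. The argument is a dimension count of the kind used by Sauer et al. (1991).

**Lemma 4.** Let Assumption 1 hold. There is a $C^\infty$ diffeomorphism $\theta$ of $\mathbb R^n$ such that, for every $x$, the inputs $u$ for which $\theta(f(x,u))$ has only irrational coordinates are dense in $\mathbb U$.

*Proof.* Let $B_1,B_2,\dots$ be the open balls with rational center and radius. Let $\phi_k\ge0$ be smooth and positive exactly on $B_k$. Scale these functions down so that, for all $\zeta_k\in[-1,1]^n$, the series in
$$\theta(y)=y+\sum_k\phi_k(y)\zeta_k$$
converges uniformly with all derivatives and has Lipschitz constant at most $1/2$. Then $\theta$ is a diffeomorphism. Draw all components of all $\zeta_k$ independently and uniformly, and let $\mathbb U_0$ be a countable dense subset of $\mathbb U$.

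For $j=0,\dots,n$, fix inputs $u_j\in\mathbb U_0$, pairwise disjoint balls $B_{k_j}$, coordinate indices $l_j$, and rational numbers $q_j$. Let $A$ be the open set of states with $f(x,u_j)\in B_{k_j}$ for all $j$. Consider the event that some $x\in A$ satisfies
$$\theta_{l_j}(f(x,u_j))=q_j,\qquad j=0,\dots,n. \tag{6}$$
Condition on all random variables except $\tau_j=(\zeta_{k_j})_{l_j}$, $j=0,\dots,n$. Since the balls are disjoint, equation $j$ involves only $\tau_j$, and its coefficient is positive. Hence (6) expresses $(\tau_0,\dots,\tau_n)$ as a locally Lipschitz function of $x\in A\subseteq\mathbb R^n$. The image of this function is a null set in $\mathbb R^{n+1}$, so the event has probability zero.

Similarly, for a fixed $y$, the coordinates of $\theta(y)$ are almost surely irrational. We can thus choose $\theta$ so that none of the countably many events (6) occurs, and so that $\theta(f(x,u))$ has only irrational coordinates whenever $u\in\mathbb U_0$ and $x$ is one of the exceptional states in Assumption 1.

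Finally, let $x$ be non-exceptional, and let $O\subseteq\mathbb U$ be nonempty, convex and relatively open. The set $f(x,O)$ is connected and not a singleton, so its dense subset $f(x,O\cap\mathbb U_0)$ is infinite. Choose $n+1$ distinct points in this subset. They lie in disjoint balls $B_{k_j}$, so the image under $\theta$ of at least one of them has no rational coordinate. ⋄

### 3.3 The Converse Theorem

**Theorem 1.** Let $(V,c,d)$ be a unimodal certificate with zero $o$ and domain $\mathbb D$, and let $\lambda>1$. Suppose that either

- $d'>\lambda d$, or
- $d'=d=0$ and $L(x,u)>0$ for all $x\neq o$ and $u\in\mathbb U$.

Let $m=1$. If Assumption 1 holds, $m=0$ is also allowed. Then there are a smooth change of coordinates $\Phi$ of $\mathbb R^{n+m}$ and an $\alpha'\in(0,1)$ such that $M=\|\Phi\|^2$ has the following properties.

1. We have $M(x,\xi)\ge\lambda V(x)$ everywhere. If $m=1$, then also $\min_\xi M(x,\xi)\le\lambda^2V(x)$.
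2. Every $x\in\mathbb D$ has an input $(u,\nu)$ with
$$M^+\le\alpha'\lambda c\qquad\text{and}\qquad L(x,u)+M^+\le\lambda V(x)+d', \tag{7}$$
where $M^+=\max_{w\in\mathbb W}M(f(x,u)+w,\nu)$.

In particular, $(M,\lambda c,d')$ is a convexifiable certificate.

*Proof.* The last claim follows from the two properties. To prove them, put
$$Z=\lambda V\qquad\text{and}\qquad S=\{x\in\mathbb D\mid Z(x)+d'>0\}.$$
The set $\mathbb D\setminus S$ is empty unless $d'=0$, in which case it is $\{o\}$. An admissible input at $o$ then has $L=V^+=0$. It satisfies (7) with $\nu=0$, since the function $M$ constructed below vanishes at $(o,0)$. It therefore suffices to prove (7) on $S$.

*Step 1: slack.* For every admissible pair, (2) gives
$$\sigma(x,u):=Z(x)+d'-L(x,u)-Z^+(x,u)\ \ge\ d'-\lambda d+(\lambda-1)\big(V(x)+d-V^+(x,u)\big). \tag{8}$$
The last bracket is at least $L(x,u)$. Thus $\sigma>0$ for $x\in S$.

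Moreover, $\sigma$ is bounded away from zero as long as $V^+$ lies in a compact interval $[a,b]\subseteq(0,\infty)$. This is clear if $d'>\lambda d$. If $d'=d=0$, then either $V(x)\ge b+1$, which gives $\sigma\ge\lambda-1$, or $x$ lies in the compact set $\{a\le V\le b+1\}$, on which $L$ has a positive minimum.

Choose $\lambda'\in(1,\lambda]$ and $\alpha'$ with $\lambda'\alpha<\alpha'<1$. Let $(s_j)_{j\in\mathbb Z}$ be an increasing grid with limits $0$ and $\infty$, and let $\kappa\in\mathcal K_\infty$ interpolate $\kappa(s_j)=s_{j+1}$ linearly. For $s\in[s_j,s_{j+1}]$, we have $\kappa^6(s)-s\le s_{j+7}-s_j$. By refining the grid sufficiently on each dyadic interval, we achieve $\kappa^6(s)\le\lambda's$ for all $s$, and
$$\kappa^6(Z^+(x,u))<\beta(x,u):=\min\{\alpha'\lambda c,\ Z(x)+d'-L(x,u)\} \tag{9}$$
for all admissible pairs with $x\in S$. Note that (7) is equivalent to $M^+\le\beta(x,u)$.

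*Step 2: the case $m=1$.* The function $\hat Z(x,\xi)=\max\{Z(x),|\xi|\}$ is unimodal on $\mathbb R^{n+1}$. Fix $j\in\mathbb Z$. For each of the two sets $\mathbb A=\mathbb W$ and $\mathbb A=\{0\}$, cover the compact set
$$\{y\mid\max_{w\in\mathbb A}Z(y+w)\le s_j\}$$
by finitely many closed balls $C$, so small that $Z<s_{j+1}$ on an open convex neighborhood $C'$ of $C+\mathbb A$. Assign pairwise disjoint open intervals $I_C\subseteq(s_{j+1},s_{j+2})$ to all of these balls, and choose $\nu_C\in I_C$. Put
$$Q_C=C'\times I_C,\qquad K_C=(C+\mathbb A)\times\{\nu_C\}.$$
On $Q_C$, we have $\hat Z=\xi\in(s_{j+1},s_{j+2})$. Hence the sets $Q_C$, collected over all $j$, satisfy the hypotheses of Lemma 3. We obtain $M=\|\Phi\|^2\ge\hat Z$ with $M\le s_{j+5}$ on $K_C$.

If $s=\max_{w\in\mathbb A}Z(y+w)$ lies in $(s_{j-1},s_j]$, then $y$ lies in one of the balls $C$ chosen for $j$ and $\mathbb A$. Consequently,
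$$\min_\nu\max_{w\in\mathbb A}M(y+w,\nu)\le s_{j+5}\le\kappa^6(s).$$
The left side is also at most $\kappa^6(s)$ when $s=0$, as the choice $\nu=0$ shows. For $\mathbb A=\mathbb W$, this bound and (9) prove (7). For $\mathbb A=\{0\}$, it gives $\min_\xi M\le\lambda'Z\le\lambda^2V$.

*Step 3: cells for the case $m=0$.* After transforming the system by the diffeomorphism of Lemma 4, we may assume that every state has a dense set of inputs whose successors have only irrational coordinates.

Let $(Q_i)$ be the maximal open dyadic cubes satisfying $\sup_{Q}Z\le\kappa(\inf_QZ)$. They are disjoint. All sufficiently small cubes that meet a given compact subset of $\mathbb R^n\setminus\{o\}$ satisfy this inequality, and all cubes that meet this subset and satisfy the inequality lie in a common bounded set. Hence the family is locally finite in $\mathbb R^n\setminus\{o\}$, and it covers all points other than $o$ with only irrational coordinates.

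Let $\omega$ be given by Lemma 3 for $Z$ and these cubes. It remains to choose the sets $K_i$.

*Step 4: choice of the sets $K_i$.* If a state has an input with $\omega(Z^+(x,u))<\beta(x,u)$, then (5) gives (7) for any choice of the $K_i$. This is an open condition on $x$. Let $S'$ be the set of the remaining states of $S$.

Take $x\in S'$ and an admissible input $u$. We have $f(x,u)\ne o$, since otherwise $\omega(Z^+)=0<\beta$. By (9) and Step 3, there are an input $u_x$ near $u$ and an index $i(x)$ such that $Z^+(x,u)\le Z^+(x,u_x)+1$ and
$$f(x',u_x)\in Q_{i(x)},\qquad\kappa^3(Z^+(x',u_x))<\beta(x',u_x) \tag{10}$$
for $x'=x$. By continuity, (10) holds for all $x'$ in a closed ball $C_x$ around $x$. Cover each of the compact shells
$$\{x\in S'\mid2^l\le Z(x)+d'\le2^{l+1}\},\qquad l\in\mathbb Z,$$
by finitely many such balls with centers in the shell.

We claim that, for fixed $i$, only finitely many selected centers have $i(x)=i$. For such a center, (10) gives $Z(x)+d'>\inf_{Q_i}Z>0$. It thus suffices to bound $V(x)$ from above, for then the centers lie in finitely many shells. If $c<\infty$, we have $V(x)\le c$. If $c=\infty$, put $b=1+\sup_{Q_i}Z$. The admissible input $u$ used above has $Z^+(x,u)\le b$, so (8) and $x\in S'$ give
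$$(\lambda-1)(V(x)-b)\le\sigma(x,u)\le\beta(x,u)\le\omega(b).$$
This proves the claim.

The union $K_i$ of the sets $f(C_x,u_x)$ over the selected centers with $i(x)=i$ is therefore a compact subset of $Q_i$. With this choice, (5) and (10) give $M\ge Z$ and prove (7) on $S'$. ⋄

Condition (7) does not involve $\xi$. Selecting an input that satisfies it therefore defines a static feedback on all of $\mathbb D$, and the auxiliary state requires no memory. This feedback keeps $\mathbb D$ robustly invariant. Summing (7) and using $\lambda V\le M$ gives
$$\sum_{k=0}^{K-1}L(x_k,u_k)\le\lambda V(x_0)+Kd'$$
for all $x_0\in\mathbb D$, all horizons $K$, and all disturbances.

**Remark 2.** Let $M_0$ be any convex definite function with $M_0(0)=0$. Then $y\mapsto\sqrt{M_0(y)}\,y/\|y\|$ extends to a homeomorphism of $\mathbb R^{n+m}$. If smoothness of the coordinates is not required, the squared norm in Theorem 1 can thus be replaced by $M_0$. For example, $M_0$ can be a polyhedral function that is fixed in advance.

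## 4. Optimization over All CLFs and Coordinates

Lemma 1 and Theorem 1 reduce the joint optimization of coordinates and convex CLFs to an optimization over unimodal functions. Unlike convex functions, unimodal functions with a common zero are closed under pointwise minima. This makes dynamic programming applicable.

### 4.1 Filling Local Minima

Fix a point $o\in\mathbb R^n$. For a continuous function $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$, define
$$F_og(x)=\inf_\gamma\max_{t\in[0,1]}g(\gamma(t)),$$
where $\gamma$ ranges over the continuous paths from $o$ to $x$. This operator fills every basin that does not contain $o$. It is known in image analysis as grayscale reconstruction (Vincent, 1993). It is monotone, commutes with the addition of constants, and satisfies $F_og\ge g$.

**Lemma 5.** For every $a\le\infty$, the set $\{F_og<a\}$ is the connected component of $\{g<a\}$ that contains $o$, and it is empty if $g(o)\ge a$. Moreover, $F_og$ is continuous.

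*Proof.* The first claim holds because the components of an open set are path connected. They are also open, so $F_og$ is upper semicontinuous. Now suppose that $x_i\to x$ and $F_og(x_i)<a<\infty$. Then $g(x)\le a$. For every $\epsilon>0$, a ball around $x$ lies in $\{g<a+\epsilon\}$ and contains some $x_i$. Hence $F_og(x)<a+\epsilon$, which proves lower semicontinuity. ⋄

It follows that $F_og=g$ if and only if every nonempty set $\{g<a\}$ is connected and contains $o$. Every function of the form $F_og$ has this property, and pointwise minima preserve it.

### 4.2 Optimal Ergodic Performance

Consider the modified Bellman recursion
$$J^o_{k+1}=F_o\,TJ^o_k,\qquad J_0^o=0. \tag{11}$$

**Theorem 2.** Let $\mathbb X=\mathbb R^n$, let $f$ be bounded, and let $\mathbb Y$ be a compact set containing all successors $f(x,u)+w$. Let $d_m^\star$ be the infimum of the drifts of all global convexifiable certificates with $m$ auxiliary states. Then
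$$d_m^\star=\inf_{o\in\mathbb R^n}\ \lim_{k\to\infty}\ \frac1k\max_{x\in\mathbb Y}J_k^o(x) \tag{12}$$
for every $m\ge1$. If Assumption 1 holds, then (12) also holds for $m=0$.

*Proof.* By Lemma 1 and Theorem 1, $d_m^\star$ is the infimum of the drifts of all global unimodal certificates. For $m\ge2$, one adds the squares of the unused auxiliary states to $M$.

Fix $o$, write $J_k=J_k^o$, and put $a_k=\max_{\mathbb Y}J_k\ge0$. Since $Tg$ depends only on the values of $g$ on $\mathbb Y$, we have
$$J_{k+l}\le J_l+a_k\qquad\text{for }l\ge1. \tag{13}$$
Thus $(a_k)$ is subadditive, and $a_k/k$ converges to its infimum.

If $(V,\infty,d)$ is a unimodal certificate with zero $o$, then $F_oTV\le F_o(V+d)=V+d$. Induction gives $J_k\le V+kd$, and hence $\lim a_k/k\le d$.

For the reverse inequality, we use a standard construction for monotone homogeneous maps; compare Gaubert and Gunawardena (2004). Fix $k\ge1$, and put
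$$d=a_k/k,\qquad g=\min_{1\le l\le k}(J_l-ld).$$
By (13), $J_{k+1}-kd\le J_1$. Therefore
$$Tg\le\min_{1\le l\le k}(J_{l+1}-ld)\le g+d.$$
Moreover, $F_og=g$, so $g$ is minimal at $o$. After subtracting a constant, we have $g(o)=0$. The functions $V_\epsilon=F_o(g+\epsilon\|\cdot-o\|)$ are then unimodal. They decrease pointwise to $g$ as $\epsilon\downarrow0$, since every path is bounded. By Dini's theorem, the convergence is uniform on $\mathbb Y$. For any $\delta>0$ and sufficiently small $\epsilon$, we obtain
$$TV_\epsilon\le Tg+\delta\le V_\epsilon+d+\delta .$$
Hence $d_m^\star\le a_k/k$ for all $k$ and $o$. ⋄

Without $F_o$, recursion (11) is ordinary min–max dynamic programming, and the limit in (12) is the optimal worst-case average cost. Thus the whole loss due to convexity, once coordinates are free, comes from filling local minima.

### 4.3 Maximal Domain

We return to general $f$ and $\mathbb X$. For an open set $\Omega$, define the open set
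$$\operatorname{Pre}(\Omega)=\{x\in\operatorname{int}\mathbb X\mid\exists u\in\mathbb U:\ f(x,u)+\mathbb W\subseteq\Omega\}.$$
Let $(V,c,d)$ be a unimodal certificate with zero $o$ and $c<\infty$, for example a local quadratic one. Put $\Omega_0=\{V<c\}$, and let $\Omega_{k+1}$ be the connected component of $\operatorname{Pre}(\Omega_k)$ that contains $o$. These sets increase, because $\Omega_0\subseteq\operatorname{Pre}(\Omega_0)$. Denote their union by $\Omega_\infty$.

**Theorem 3.** In this setting, the following statements hold.

1. Every compact subset of $\Omega_\infty$ lies in $\{V'<c'\}$ for some unimodal certificate $(V',c',d)$ with zero $o$. If $\Omega_\infty=\mathbb R^n$, this certificate can be chosen global.
2. If $L(x,u)>d'$ for all $x\notin\Omega_0$ and $u\in\mathbb U$, then every unimodal certificate $(V',c',d')$ satisfies $\{V'<c'\}\subseteq\Omega_\infty$.

*Proof.* For the first statement, let $\varphi:\mathbb R_+\to[0,\infty]$ be continuous and nondecreasing, finite exactly on $[0,c)$, with $\varphi(s)\ge s$ and equality on $[0,\alpha c]$. Let $h:\mathbb R^n\to[1,\infty]$ be continuous, radially unbounded, and finite exactly on $\operatorname{int}\mathbb X$. Define
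$$g_0=\varphi(V),\qquad g_{k+1}=F_o(Tg_k+h),\qquad g=\inf_kg_k .$$
By Lemma 5, $g_k$ is continuous and finite exactly on $\Omega_k$. For $k\ge1$, we have $g_k\ge k-1+h$. Below any finite level, $g$ is therefore the minimum of finitely many $g_k$. Hence $g$ is continuous and radially unbounded, vanishes only at $o$, and satisfies $F_og=g$.

Let $x\in\Omega_\infty$. If $g(x)=g_0(x)$, an input that is admissible for $V$ gives $g^+\le\alpha c$ and $L+g^+\le g(x)+d$. If $g(x)=g_{k+1}(x)$, a minimizer in $Tg_k(x)$ gives $L+g^+\le g(x)-1$. Thus $(g,\infty,d)$ is a unimodal certificate if $\Omega_\infty=\mathbb R^n$.

In general, choose $c'\ge c+1$ larger than the maximum of $g$ on the given compact set, and put
$$V'=\min\{g,\ c'+1+\|\cdot-o\|\}.$$
This function is unimodal. On $\{V'\le c'\}=\{g\le c'\}$, it agrees with $g$, and the inputs above give $(V')^+\le c'-1$. Hence $(V',c',d)$ is a certificate.

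For the second statement, note that (2) gives $L\le d'$ for some input at the zero of $V'$. This zero therefore lies in $\Omega_0$, and
$$a=\sup\{s\le c'\mid\{V'<s\}\subseteq\Omega_\infty\}$$
is positive. Suppose that $a<c'$. Every $x$ with $V'(x)\le a$ either lies in $\Omega_0$ or has an input with $(V')^+<V'(x)\le a$. In both cases,
$$x\in\operatorname{Pre}(\Omega_\infty)=\bigcup_k\operatorname{Pre}(\Omega_k).$$
By compactness, $\{V'<a+\epsilon\}\subseteq\operatorname{Pre}(\Omega_k)$ for some $k$ and some $\epsilon>0$. This sublevel set is connected and meets $\Omega_0$, so it lies in $\Omega_{k+1}$. This contradicts the definition of $a$. ⋄

Suppose that $d'>d$ and that $L>d'$ outside $\Omega_0$. By Lemma 1 and Theorems 1 and 3, $\Omega_\infty$ is then exactly the union of the projections of the sets $\{M<c'\}$, taken over all convexifiable certificates $(M,c',d')$ with one auxiliary state.

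For undisturbed, unconstrained, invertible systems, no component is ever discarded. Invertibility holds for exact zero-order-hold discretizations of complete vector fields, with any sampling time.

**Corollary 1.** Let Assumption 1 hold, let $\mathbb X=\mathbb R^n$, and let each $f(\cdot,u)$ be bijective. Suppose that $0\in\operatorname{int}\mathbb U$, that $f(0,0)=0$, and that $f$ is $C^1$ near $(0,0)$ with a stabilizable linearization. Suppose also that every state can be steered arbitrarily close to the origin. Then, without auxiliary states:

1. For every $d'>L(0,0)$, there is a smooth change of coordinates $\Phi$ such that $(\|\Phi\|^2,\infty,d')$ is a certificate.
2. The same holds for $d'=0$ if $L(x,u)>0$ for $x\ne0$ and $L(x,u)=O(\|x\|^2+\|u\|^2)$ near the origin.

*Proof.* A stabilizing linear feedback and a quadratic Lyapunov function $V$ give $V^+\le\alpha V$ near the origin, with $\alpha<1$. On a small sublevel set, this is a unimodal certificate with any prescribed drift $d\in(L(0,0),d')$. In the second case, a large multiple of $V$ has drift zero.

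Let $\pi$ be the projection onto $\mathbb U$. The map $(x,u)\mapsto(f(x,\pi(u)),u)$ is a continuous bijection of $\mathbb R^{n+n_{\mathrm u}}$, and hence a homeomorphism by invariance of domain. Thus $\operatorname{Pre}(\Omega_k)$ is a continuous image of the connected set $\Omega_k\times\mathbb U$. It follows that $\Omega_{k+1}=\operatorname{Pre}(\Omega_k)$ and $\Omega_\infty=\mathbb R^n$. Now apply Theorem 3, and then Theorem 1 with $\lambda$ close to one. ⋄

## 5. Case Studies

In both examples, $n\ge2$, $\mathbb X=\mathbb R^n$, and all certificates are global.

### 5.1 The Roles of Coordinates, Inputs and Disturbances

Let $\Sigma$ be the sphere of radius $3$ around the origin. Let $f_0:\mathbb R^n\to\Sigma$ be a smooth map that takes the closed unit ball onto $\Sigma$. Consider
$$f(x,u)=f_0(x)+u,\qquad L(x)=\max\{0,2-\|x\|\},$$
where $\mathbb U$ and $\mathbb W$ are balls around the origin with radii $\delta_{\mathrm u},\delta_{\mathrm w}\in[0,1/2]$. All successors have zero cost.

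For $o\in\Sigma$, the function $V=\max\{L,\epsilon\|\cdot-o\|\}$ is a certificate with drift $7\epsilon$. It is unimodal, because each strict sublevel set is an open ball from which at most one closed ball has been removed. Theorem 1 thus gives $d_1^\star=0$. If $\delta_{\mathrm w}=0<\delta_{\mathrm u}$, it also gives $d_0^\star=0$, however weak the input is.

*In the original coordinates, every convex certificate has $d\ge1$.* Let the unit vector $e$ maximize the convex function $M$ over the unit ball. Any subgradient at $e$ is a nonnegative multiple of $e$, so $M\ge M(e)$ on the half-space $\{y\mid e^\intercal y\ge1\}$. Choose $x$ in the unit ball with $f_0(x)=3e$. All successors of $x$ lie in this half-space, and hence
$$1+M(e)\le M(x)+d\le M(e)+d.$$

*If $\delta_{\mathrm w}=\delta_{\mathrm u}$, then $d_0^\star\ge1$.* A function $M$ that is convex in some coordinates attains its maximum over the ball of radius $3$ at a boundary point $y\in\Sigma$. Choose $x$ in the unit ball with $f_0(x)=y$. The disturbance $w=-u$ gives
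$$1+M(y)\le M(x)+d\le M(y)+d.$$
The cases $\delta_{\mathrm u}>0$ and $\delta_{\mathrm u}=0$ show, respectively, that neither $\mathbb W=\{0\}$ nor the condition on the input can be dropped from Assumption 1. In particular, one auxiliary state is necessary in general.

### 5.2 A Loss That No Coordinates Remove

Let $\mathbb W=\{0\}$, let $\mathbb U$ be the ball of radius $1/2$ around the origin, and let $e_1$ be the first unit vector. Consider
$$L(x)=\max\big\{0,\ 2-16\,\big|\|x\|-1\big|\big\},\qquad f(x,u)=L(x)e_1+u.$$
Every state has a successor with zero cost, from which the input $u=0$ leads to the origin. The optimal average cost is zero, and $\max\{L,\epsilon\|\cdot\|\}$ is a certificate with drift $3\epsilon$. Nevertheless, $d_m^\star\ge1/2$ for all $m$.

To see this, let $(V,\infty,d)$ be unimodal with zero $o$. If $L(o)\ge1/2$, then $d\ge1/2$. Otherwise, the minimum $b$ of $V$ on the unit sphere is positive. Let it be attained at $\bar x$. The connected set $\{V<b\}$ lies on the same side of the sphere as $o$.

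- If $o$ is inside, then all successors of $\bar x$ are on the other side. Hence $2+b\le b+d$, and $d\ge2$.
- If $o$ is outside, then all successors of $o$ are inside, so $d\ge b$. The inequality at $\bar x$ gives $2\le b+d$, and therefore $d\ge1$.

The claim follows from Lemma 1.

## 6. Conclusion

For the certificates of Definition 1, convexity is equivalent to connectedness of the sublevel sets, up to a change of coordinates, one auxiliary state, and an arbitrarily small loss of performance. Under Assumption 1, the auxiliary state can be omitted. Under the hypotheses of Theorems 2 and 3, this equivalence turns the best certifiable drift and domain into the limits of two explicit recursions.

These are existence results. The coordinates may be strongly distorted, and the feedback may be discontinuous. We therefore make no claim that the vertex program of Villanueva et al. (2025), which interpolates inputs, becomes feasible in these coordinates. Determining the best performance under a bound on the distortion, or under continuous feedback, remains open.
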